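\documentclass[12pt]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[shortlabels]{enumitem}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\co}{co}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Optimal Quantitative Resilience of Generalized Integrators with a Fixed Number of Spare Actuators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spare actuators let a system complete its mission when one actuator escapes the controller and produces undesirable inputs. Quantitative resilience measures the cost of this malfunction by comparing the times needed to reach a target from rest before and after it. Existing methods evaluate this metric for a given system. We ask how large a designer can make it, against the loss of any one actuator, for a generalized integrator in $\R^n$ with $n+s$ actuators. For fixed $s$ and $n\to\infty$ the answer is given by sphere packing. Let $\gamma_m$ be the optimal center density of sphere packings of $\R^m$ times the area of the unit $m$-sphere. For first-order dynamics the best resilience is asymptotic to $(\gamma_{s-1}/2n)^{2/(s-1)}$ with symmetric inputs and $s\ge2$, and to $(\gamma_{s-2}/n)^{2/(s-2)}$ with one-way actuators and $s\ge3$. For order $k$ one takes $k^{th}$ roots. The main technical step is a sharp asymptotic bound, uniform over all shapes, on the size of a point set in robustly convex position. We also find the exact optimum for two spares with symmetric inputs, treat intermediate asymmetry up to explicit constants, and give an optimal layout of sixteen thrusters for a linearized rigid body.
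\end{abstract}

\noindent\textbf{\textit{Index terms---}} quantitative resilience, actuator redundancy, sphere packing, convex geometry

\section{Introduction}

Redundant actuators protect a critical system, but each of them adds mass and cost. A designer therefore needs to know how much protection a given number of spares can provide. We study this question for the \emph{loss of control authority}, a malfunction in which an actuator produces arbitrary inputs within its range while the controller can only read them.

Bouvier, Xu and Ornik measure the effect of this malfunction by \emph{quantitative resilience}, the worst ratio between the nominal and the malfunctioning reach times \cite{SIAM}. In \cite{BXO} they compute it by linear programming for generalized integrators $x^{(k)}=\bar B\bar u$ that lose one actuator. Their input sets may be nonsymmetric, as is the case for propellers and thrusters. Later works consider systems with drift \cite{drift} and energy costs \cite{energy}. In all of them the matrix $\bar B$ is given. On the design side, \cite{design} asks how few actuators make a system resilient under energy bounds, and \cite{thrusters} optimizes fault-tolerant thruster configurations numerically for a controllability criterion. To our knowledge, the largest achievable quantitative resilience has not been studied.

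For symmetric inputs this problem turns out to be that of minimizing the off-diagonal entries of a matrix of size $n+s$ and rank $s$ with unit diagonal. Here $n$ is the number of outputs and $s$ the number of spares. The matrix need not be symmetric. Bukh and Cox \cite{BukhCox} studied this minimum for fixed $n$ and large $s$. We consider the opposite regime, where a few spares protect a large system. There the rank bounds of Welch \cite{Welch} and Alon \cite{Alon} are far from sharp, and bounds on spherical codes apply only to Gram matrices.

We are instead led to count points that can each be cut off from the others by a cap of relative width $r$. In $\R^{m+1}$ the order of magnitude $r^{-m/2}$ is classical in polytope approximation \cite{BI}. Cap estimates valid for all convex bodies are known up to factors $e^{O(m)}$ \cite{NNR,AFM}, and sharp constants are known for the approximation of a fixed smooth body \cite{Gruber}. Neither gives the constant we need, because the designer may change the body with $r$ and make it irregular at the scale of the points. We prove that this freedom brings no asymptotic gain.

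We make three contributions. First, we convert the design problem into one about point sets, and show that one-way actuators can always be balanced without loss. Second, we solve the point problem asymptotically in every dimension (Theorem~\ref{thm:points}). For fixed $s$ and $n\to\infty$, this expresses the optimal resilience through the sphere packing density of $\R^{s-1}$ for symmetric inputs, and of $\R^{s-2}$ for one-way actuators (Theorem~\ref{thm:main}). For two spares with symmetric inputs we obtain the optimum for every $n$ (Theorem~\ref{thm:two}). Third, in the same asymptotic regime, we show that limiting the reverse thrust to a fraction $\beta>0$ of the forward thrust multiplies the optimum by $\beta$, up to explicit factors that tend to $1$ as $s$ grows (Theorem~\ref{thm:beta}).

Section~\ref{sec:prelim} states the problem and Section~\ref{sec:gale} translates it into geometry. Section~\ref{sec:count} solves the geometric problem. Section~\ref{sec:main} contains the main result, and Section~\ref{sec:beta} deals with partially reversible actuators. Section~\ref{sec:examples} gives explicit layouts. A packing lemma is proved in Appendix~\ref{apx}.

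\vspace{2mm}
\emph{Notation:} The unit sphere $\Sph^m\subset\R^{m+1}$ has area $\omega_m$, and the unit ball of $\R^m$ has volume $\kappa_m$. We write $|E|$ for volume or spherical area, $\#X$ for cardinality, $\co$ for the convex hull, $e_j$ for the coordinate vectors, $\mathbf 1$ for the vector of ones, and $a_+:=\max\{a,0\}$. A convex body $K$ is compact and convex with nonempty interior. Its support function is $h_K(p):=\max_{x\in K}\ip px$, its width function is $W_K(p):=h_K(p)+h_K(-p)$, and its polar is $K^*$. The subdifferential of a convex function $h$ is $\partial h$. Finally, $a\sim b$ means $a/b\to1$.

\section{Preliminaries and Problem Statement}\label{sec:prelim}

Let $n,s,k\ge1$ and $N:=n+s$. As in \cite{BXO} we consider the generalized integrator
\begin{equation}\label{eq:system}
x^{(k)}(t)=\bar B\bar u(t),\qquad \bar u(t)\in I^N,\qquad x(0)=x_0,\qquad x^{(l)}(0)=0\ \text{ for } 1\le l<k,
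\end{equation}
with measurable inputs. We call $\bar B=[b_1\ \cdots\ b_N]\in\R^{n\times N}$ the \emph{layout}. All actuators have the range $I:=[-\beta,1]$, where $\beta\in[0,1]$. They are \emph{symmetric} if $\beta=1$ and \emph{one-way} if $\beta=0$. Their strengths may differ, since these are absorbed in the columns $b_j$.

\begin{definition}
For $d\ne0$, the \emph{nominal reach time} and the \emph{malfunctioning reach time} after the loss of actuator $j$ are
\[
T^*(d):=\inf_{\bar u}\{T\ge0: x(T)-x_0=d\},\qquad
T_j^*(d):=\sup_{\bar u_j}\ \inf_{(\bar u_i)_{i\ne j}}\{T\ge0:x(T)-x_0=d\}.
\]
The \emph{quantitative resilience of order $k$} of the layout is
\[
r_k(\bar B):=\min_{1\le j\le N}\ \inf_{d\ne0}\ \frac{T^*(d)}{T_j^*(d)},
\]
where the ratio is $0$ if $T_j^*(d)=\infty$.
\end{definition}

The inner infimum is the quantity $r_{k,q}$ of \cite{BXO}. We minimize over $j$ because the designer does not know which actuator will fail. The following criterion is a reformulation of \cite[Theorems 2 and 3]{BXO}, and we include a direct proof.

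\begin{proposition}\label{prop:criterion}
Let $r\in(0,1)$, $\rho:=(1+\beta)r/(1-r)$ and $Z:=\bar BI^N$. The following are equivalent.
\begin{enumerate}[(a)]
\item $r_k(\bar B)\ge r^{1/k}$.
\item $\rank\bar B=n$, and for each $j$ there are $z^+,z^-\in\ker\bar B$ with $z_j^+=1+\rho$, $z_j^-=-\beta-\rho$, and $z_i^\pm\in I$ for all $i\neq j$.
\item $\rank\bar B=n$, and $\pm(1+\beta)b_j\in(1-r)Z$ for each $j$.
\end{enumerate}
\end{proposition}

\begin{proof}
We have $x(T)-x_0=\frac{T^k}{k!}\bar Bv$, where $v=kT^{-k}\int_0^T(T-t)^{k-1}\bar u(t)\,dt$ is an average of $\bar u$. Hence the displacements reachable at time $T$ form the set $\frac{T^k}{k!}Z$. If $\bar u_j$ equals a constant $w$, they form $\frac{T^k}{k!}(Y+wb_j)$ with $Y:=\sum_{i\ne j}Ib_i$.

(a)$\Rightarrow$(b). All reach times are finite, so $\rank\bar B=n$. Fix $j$ and $w\in I$. The compact convex set $Y+wb_j$ meets every open ray from the origin, so it contains $0$. If $d\in Z\setminus\{0\}$, then $T^*(d)^k\le k!$, so $T_j^*(d)^k\le k!/r$ and $rd\in Y+wb_j$. Thus $rZ\subseteq Y+wb_j$. For $w'\in I$ we have $Y+w'b_j\subseteq Z$, so the contraction $y\mapsto ry+(rw'-w)b_j$ maps $Y$ into itself. Its fixed point $-\frac{w-rw'}{1-r}b_j$ therefore lies in $Y$. The choices $(w,w')=(1,-\beta)$ and $(-\beta,1)$ give $z^+$ and $z^-$.

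(b)$\Leftrightarrow$(c). Let $c:=1+\beta+\rho=(1+\beta)/(1-r)$. Under (b), the inputs $z^\pm\mp ce_j$ lie in $I^N$ and produce $\mp cb_j$. Conversely, let $v^\pm\in I^N$ produce $\mp cb_j$. The vectors $v^\pm\pm ce_j$ lie in $\ker\bar B$, and their $j^{th}$ entries are respectively at least $1+\rho$ and at most $-\beta-\rho$. Two convex combinations of them satisfy (b).

(b)$\Rightarrow$(a). By (c), the origin is interior to $Z$, so $T^*(d)$ is finite and is attained by a constant input $v$. Let $w(\cdot)$ be the undesirable input of actuator $j$. The number $\frac{w(t)-rv_j}{1-r}$ lies in $[-\beta-\rho,1+\rho]$, so it is the $j^{th}$ entry of a unique point $z(t)$ of the segment $[z^-,z^+]$. The input $\bar u(t):=rv+(1-r)z(t)$ is admissible, satisfies $\bar u_j=w$, and produces $r\bar Bv$. It reaches the target at time $r^{-1/k}T^*(d)$.
\end{proof}

This control law uses only the current value of $w$. Since (b) does not involve $k$, we recover the identity $r_k=r_1^{1/k}$ of \cite{BXO}. The best layouts are thus the same for all orders.

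\begin{problem}
Determine $R_\beta(n,s):=\sup\{r_1(\bar B):\bar B\in\R^{n\times(n+s)}\}$ when $s$ is fixed and $n$ is large.
\end{problem}

\section{From Layouts to Point Sets}\label{sec:gale}

By Proposition~\ref{prop:criterion}, the resilience of a layout of rank $n$ depends only on its kernel. We can write
\[
\ker\bar B=\big\{(\ip p{g_1},\dots,\ip p{g_N}):p\in\R^s\big\}
\]
for some vectors $g_1,\dots,g_N$ spanning $\R^s$. They form the \emph{Gale diagram} of the layout \cite{Gale}, which is defined up to an invertible linear map. Conversely, every subspace of $\R^N$ of dimension at most $s$ lies in the kernel of a layout of rank $n$.

\begin{definition}
Points $x_1,\dots,x_N$ are \emph{$r$-exposed} if for each $j$ there is a vector $p_j$ such that
\[
r\le\ip{p_j}{x_j-x_i}\le1\qquad\text{for all } i\ne j.
\]
Let $M_m(r)$ be the supremum of the sizes of $r$-exposed sets in $\R^{m+1}$.
\end{definition}

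This property is invariant under invertible affine maps, and $M_m$ is nonincreasing in $r$.

\begin{proposition}\label{prop:symmetric}
Let $r\in(0,1)$ and $\alpha:=(1-r)/(1+r)$. For any $\beta$, if $r_1(\bar B)\ge r$, then there are $p_1,\dots,p_N\in\R^s$ with
\begin{equation}\label{eq:off}
\ip{p_j}{g_j}=1\qquad\text{and}\qquad|\ip{p_j}{g_i}|\le\alpha\quad\text{for } i\ne j,
\end{equation}
and the $2N$ points $\pm g_i$ are $\frac r{1+r}$-exposed. Conversely, if some vectors of $\R^s$ satisfy \eqref{eq:off}, then $R_1(n,s)\ge r$. In particular $R_\beta\le R_1$.
\end{proposition}

\begin{proof}
The kernel vector $z^+-z^-$ has $j^{th}$ entry $(1+\beta)/\alpha$, and its other entries have modulus at most $1+\beta$. Rescaling it gives \eqref{eq:off}. The vector $\pm p_j/2$ then exposes $\pm g_j$ with gap $(1-\alpha)/2=r/(1+r)$. For the converse, $z_i^\pm:=\pm\ip{p_j}{g_i}/\alpha$ satisfies Proposition~\ref{prop:criterion}(b) with $\beta=1$.
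\end{proof}

For one-way actuators we can remove one more dimension. The reason is that subtracting the mean column from every column never harms the layout.

\begin{proposition}\label{prop:balance}
Let $\beta=0$ and let $\bar B'$ have columns $b_j-\frac1N\sum_ib_i$. Then $r_1(\bar B')\ge r_1(\bar B)$.
\end{proposition}

\begin{proof}
In terms of support functions, Proposition~\ref{prop:criterion}(c) says that for all $\eta\ne0$ the vector $y:=\bar B^\top\eta$ satisfies
\begin{equation}\label{eq:dual}
0<\|y\|_\infty\le(1-r)\sum_i(y_i)_+ .
\end{equation}
Assume this holds. We must prove it for $y':=y-a\mathbf 1$, where $a$ is the mean of the entries of $y$. The entries of $y'$ sum to zero, so \eqref{eq:dual} holds for $y'$ if and only if it holds for $-y'$. Replacing $\eta$ by $-\eta$ if needed, we may assume $a\le0$.

By \eqref{eq:dual}, $y$ has at least $1/(1-r)$ positive entries. Each of them increases by $|a|$, so $y'\ne0$ and
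\[
(1-r)\sum_i(y'_i)_+\ \ge\ (1-r)\sum_i(y_i)_++|a|\ \ge\ \|y\|_\infty+|a|\ \ge\ \|y'\|_\infty.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:oneway}
Let $\beta=0$ and $r\in(0,1)$. There is a layout with $r_1(\bar B)\ge r$ if and only if $\R^{s-1}$ contains $N$ points that are $r$-exposed.
\end{proposition}

\begin{proof}
Here $1+\rho=1/(1-r)$. Given such a layout, Proposition~\ref{prop:balance} lets us assume $\mathbf 1\in\ker\bar B$. We can then take $g_i=(x_i,1)$ with $x_i\in\R^{s-1}$, so that kernel vectors are the values of affine functions at the $x_i$. The vector $z^+$ satisfies $\rho\le z_j^+-z_i^+\le1+\rho$ for $i\ne j$. Dividing by $1+\rho$ shows that the $x_i$ are $r$-exposed.

Conversely, given $r$-exposed points, take a layout of rank $n$ whose kernel contains the values of all affine functions at these points. Then $z_i^+:=(1+\rho)(1-\ip{p_j}{x_j-x_i})$ and $z^-:=\mathbf 1-z^+$ satisfy Proposition~\ref{prop:criterion}(b).
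\end{proof}

A line holds at most two exposed points. Positive resilience therefore requires $s\ge2$, and $s\ge3$ for one-way actuators.

\section{Counting Exposed Points}\label{sec:count}

For $m\ge1$, let $\delta_m$ be the largest number of centers per unit volume in a packing of $\R^m$ by unit balls, and set
\[
\gamma_m:=\delta_m\,\omega_m .
\]
We use the following classical facts, together with the theorems of John, Blaschke and Brunn--Minkowski. See \cite{BHS} for (F1) and \cite{Schneider} for the others.

\begin{enumerate}[(F1)]
\item Let $E$ be a finite union of cubes of $\R^m$, a cap of $\Sph^m$, or $\Sph^m$ itself. As $t\to0$, the largest number of points of $E$ with mutual Euclidean distances at least $2t$ is asymptotic to $\delta_m|E|t^{-m}$.
\item (Alexandrov) A finite convex function $h$ has at almost every $y$ a symmetric Hessian $D^2h(y)$, in the sense that $\xi=\nabla h(y)+D^2h(y)v+o(\|v\|)$ for all $\xi\in\partial h(y+v)$.
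\item For a convex body $K\subset\R^{m+1}$, the curvature function $f_K(\eta):=\det\big(D^2h_K(\eta)|_{\eta^\perp}\big)$ is defined almost everywhere on $\Sph^m$. It is the density of the absolutely continuous part of the surface area measure. Hence $\int_{\Sph^m}h_Kf_K\le(m+1)|K|$ if $0\in K$.
\item (Blaschke--Santal\'o) A convex body $K\subset\R^{m+1}$ can be translated so that $0$ is interior to it and $|K||K^*|\le\kappa_{m+1}^2$, with strict inequality unless $K$ is an ellipsoid. No translation is needed if $K=-K$.
\end{enumerate}

Our first estimate allows the body to vary with the number of points, and assumes no smoothness.

\begin{proposition}\label{prop:limit}
Let convex bodies $K_\nu\subset\R^{m+1}$ converge to a convex body $K$, and let $\varepsilon_\nu\to0^+$. Let $\varphi$ be continuous, positive and positively homogeneous of degree one on $\R^{m+1}\setminus\{0\}$. Suppose that for each $\nu$ we have $N_\nu$ points $x_j\in K_\nu$ and vectors $p_j\ne0$ with
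\[
\ip{p_j}{x_j}=h_{K_\nu}(p_j)\qquad\text{and}\qquad\ip{p_j}{x_j-x_i}\ge2\varepsilon_\nu\varphi(p_j)\quad\text{for } i\ne j.
\]
Let $\Omega\subseteq\Sph^m$ be the set of cluster points of the directions $p_j/\|p_j\|$ as $\nu\to\infty$. Then
\[
\limsup_{\nu\to\infty}\ \varepsilon_\nu^{m/2}N_\nu\le\delta_m\int_\Omega\sqrt{f_K}\ \varphi^{-m/2}.
\]
\end{proposition}

\begin{proof}
Rescale each $p_j$ so that it lies on the boundary of the cube $[-1,1]^{m+1}$, and assign it to one facet containing it. The radial projections of the facets overlap in null sets, so it suffices to treat one facet and add the results.

Write $p_j=(y_j,1)$ with $y_j\in[-1,1]^m$, and let $\xi_j$ consist of the first $m$ coordinates of $x_j$. Put $h_\nu(y):=h_{K_\nu}(y,1)$ and $h(y):=h_K(y,1)$. Then $\xi_j\in\partial h_\nu(y_j)$. Adding the hypotheses for $i$ and $j$ gives
\[
\ip{y_j-y_i}{\xi_j-\xi_i}=\ip{p_j-p_i}{x_j-x_i}\ge2\varepsilon_\nu\big(\varphi(y_i,1)+\varphi(y_j,1)\big).
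\]
By Lemma~\ref{lem:packing} in Appendix~\ref{apx}, this facet contributes at most
\[
\delta_m\int_F\sqrt{\det D^2h(y)}\ \varphi(y,1)^{-m/2}\,dy,
\]
where $F$ is the cluster set of the $y_j$.

Let $p=(y,1)$ and $\eta=p/\|p\|$, so that $\eta\in\Omega$ when $y\in F$. By homogeneity, $D^2h_K(p)$ annihilates $\eta$ and its adjugate is $\|p\|^{-m}f_K(\eta)\eta\eta^\top$. The last diagonal entry of the adjugate is $\det D^2h(y)=\|p\|^{-m-2}f_K(\eta)$. Moreover $\varphi(p)=\|p\|\varphi(\eta)$ and $d\eta=\|p\|^{-m-1}dy$. The integrand is therefore $\sqrt{f_K(\eta)}\,\varphi(\eta)^{-m/2}d\eta$.
\end{proof}

Next we maximize over $K$. The inequality we need is a variant of the centro-affine isoperimetric inequality \cite{Lutwak}, and it follows from (F4) in the usual way.

\begin{proposition}\label{prop:iso}
Every convex body $K\subset\R^{m+1}$ satisfies $\int_{\Sph^m}\sqrt{f_K}\,(W_K/2)^{-m/2}\le\omega_m$. The inequality is strict unless $K$ is an ellipsoid.
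\end{proposition}

\begin{proof}
The integral is translation invariant, so we place $K$ as in (F4). The symmetric body $L:=\frac12(K-K)$ has $h_L=W_K/2$, and $|K|\le|L|$ by the Brunn--Minkowski inequality. Recall that $\int h_K^{-m-1}=(m+1)|K^*|$. H\"older's inequality and (F3) give
\begin{align*}
\int\sqrt{f_K}\,h_L^{-m/2}
&\le\Big(\int h_Kf_K\Big)^{\frac12}\Big(\int h_K^{-m-1}\Big)^{\frac1{2m+2}}\Big(\int h_L^{-m-1}\Big)^{\frac m{2m+2}}\\
&\le(m+1)\big(|K||K^*|\big)^{\frac1{2m+2}}\big(|L||L^*|\big)^{\frac m{2m+2}}.
\end{align*}
We conclude with (F4) and $(m+1)\kappa_{m+1}=\omega_m$.
\end{proof}

\begin{theorem}\label{thm:points}
For every $m\ge1$, $M_m(r)\sim\gamma_mr^{-m/2}$ as $r\to0$. Moreover, if $X_\nu\subset\R^{m+1}$ is $r_\nu$-exposed, $r_\nu\to0$ and $r_\nu^{m/2}\#X_\nu\to\gamma_m$, then suitable affine images of $\co X_\nu$ converge to the unit ball.
\end{theorem}

\begin{proof}
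Points of $\Sph^m$ with mutual distances at least $2\sqrt r$ are $r$-exposed, because $\ip{x_j/2}{x_j-x_i}=\|x_j-x_i\|^2/4$. With (F1) this gives the lower bound.

For the upper bound, let $X_\nu$ be $r_\nu$-exposed with $r_\nu\to0$. Passing to subsequences, we may assume that the affine hulls of the $X_\nu$ have the same dimension $m'+1$.

Suppose that $m'=m$. By John's theorem, after an affine map $K_\nu:=\co X_\nu$ lies between the centered balls of radii $1$ and $m+1$. By Blaschke's selection theorem, we may assume that $K_\nu$ converges to a convex body $K$. Put $\varphi:=W_K/2$ and $\varepsilon_\nu:=r_\nu\min_{\Sph^m}(W_{K_\nu}/W_K)\sim r_\nu$. Since $W_{K_\nu}(p_j)\le1$,
\[
\ip{p_j}{x_j-x_i}\ge r_\nu W_{K_\nu}(p_j)\ge2\varepsilon_\nu\varphi(p_j).
\]
Propositions~\ref{prop:limit} and~\ref{prop:iso} give $\limsup r_\nu^{m/2}\#X_\nu\le\gamma_m$, with strict inequality unless $K$ is an ellipsoid.

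If $1\le m'<m$, the same argument inside the affine hull gives $\#X_\nu=O(r_\nu^{-m'/2})$. If $m'\le0$, then $\#X_\nu\le2$. This proves the upper bound, and in particular that $M_m(r)$ is finite.

Finally, if $r_\nu^{m/2}\#X_\nu\to\gamma_m$, then every subsequence has a further subsequence along which affine images of $\co X_\nu$ converge to an ellipsoid. This gives the second statement.
\end{proof}

\section{Optimal Quantitative Resilience}\label{sec:main}

When $\beta>0$, we build good layouts by packing the Gale diagram into a spherical cap.

\begin{proposition}\label{prop:cap}
Let $\beta\in(0,1]$ and $m:=s-1\ge1$. Let $\sigma$ be the area of a cap of $\Sph^m$ with angular radius $\theta:=\frac12\arccos(-\beta)$. Then
\[
\liminf_{n\to\infty}\ n^{2/m}R_\beta(n,s)\ge\frac{2\beta}{1+\beta}\,(\delta_m\sigma)^{2/m}.
\]
\end{proposition}

\begin{proof}
Fix a cap $E$ of radius $\theta'\in(0,\theta)$. By (F1) it contains points $g_1,\dots,g_N$ with mutual distances at least $2t$, where $Nt^m\to\delta_m|E|$. Thus $\cos2\theta'\le\ip{g_j}{g_i}\le1-2t^2$ for $i\ne j$. Set $\rho:=2\beta t^2$ and
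\[
z_i^+:=(1+\rho)\ip{g_j}{g_i},\qquad z_i^-:=-(\beta+\rho)\ip{g_j}{g_i}.
\]
For $i\ne j$, the upper bound on the inner products gives $z_i^+\le1$ and $z_i^-\ge-\beta$. Since $\cos2\theta'>-\beta$, for large $N$ the lower bound gives $z_i^+\ge-\beta$, and hence $z_i^-\le\beta\le1$. Any layout of rank $n$ whose kernel contains all vectors $(\ip p{g_i})_i$ therefore satisfies Proposition~\ref{prop:criterion}(b), with $r=\rho/(1+\beta+\rho)\sim\frac{2\beta}{1+\beta}t^2$. Let $\theta'\to\theta$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Fix $s$ and let $n\to\infty$. For symmetric actuators and $s\ge2$,
\[
R_1(n,s)\sim\Big(\frac{\gamma_{s-1}}{2n}\Big)^{\frac2{s-1}}.
\]
For one-way actuators and $s\ge3$,
\[
R_0(n,s)\sim\Big(\frac{\gamma_{s-2}}{n}\Big)^{\frac2{s-2}}.
\]
For integrators of order $k$, the optimal resilience is the $k^{th}$ root of $R_1$ or $R_0$ respectively.
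\end{theorem}

\begin{proof}
By Proposition~\ref{prop:oneway}, $R_0(n,s)=\sup\{r\in(0,1):M_{s-2}(r)\ge N\}$. Since $N\sim n$, Theorem~\ref{thm:points} gives the one-way case.

For symmetric actuators, Proposition~\ref{prop:symmetric} shows that $M_{s-1}\big(\frac r{1+r}\big)\ge2N$ whenever $0<r<R_1(n,s)$. By Theorem~\ref{thm:points}, this forces $R_1(n,s)\to0$ and gives the upper bound. Proposition~\ref{prop:cap} with $\beta=1$ and $\sigma=\omega_{s-1}/2$ gives the matching lower bound. The last statement follows from $r_k=r_1^{1/k}$.
\end{proof}

Thus one-way actuators need exactly one more spare to achieve the same rate of decay as symmetric ones. Theorem~\ref{thm:main} also shows that finding the leading constant is the same problem as finding the optimal sphere packing density in the corresponding dimension. Table~\ref{tbl} lists the constants given by the classical cases $m=1,2$ and by \cite{Hales,Viazovska,CKMRV}. For instance,
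\[
R_0(n,3)\sim\frac{\pi^2}{n^2},\qquad R_1(n,3)\sim\frac{\pi}{\sqrt3\,n},\qquad R_1(n,9)\sim\frac{\pi}{(105\,n)^{1/4}},
\]
where the last two constants come from the hexagonal and $E_8$ lattices.

\begin{table}[htbp]
\centering
\caption{Explicit constants in Theorem~\ref{thm:main}}\label{tbl}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|c|c|}\hline
Packing dimension $m$&1&2&3&8&24\\\hline
Symmetric spares $s$&2&3&4&9&25\\\hline
One-way spares $s$&3&4&5&10&26\\\hline
$\gamma_m$&$\pi$&$2\pi/\sqrt3$&$\pi^2/\sqrt8$&$2\pi^4/105$&$2^{13}\pi^{12}/23!!$\\\hline
\end{tabular}
\end{table}

The proof also describes the best symmetric layouts, and it settles the fixed-rank asymptotics of the matrix problem of \cite{BukhCox}.

\begin{corollary}
Fix $s\ge2$ and let $n\to\infty$.
\begin{enumerate}[(i)]
\item If $\beta=1$ and $r_1(\bar B_n)\sim R_1(n,s)$, then suitable affine images of the sets of idle inputs $\ker\bar B_n\cap[-1,1]^N$ converge to the unit ball of $\R^s$.
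\item Let $\alpha_N$ be the infimum of $\max_{i\ne j}|A_{ij}|$ over real $N\times N$ matrices $A$ with unit diagonal and rank at most $s$. Then $1-\alpha_N\sim2(\gamma_{s-1}/2N)^{2/(s-1)}$. The same holds if $A$ is required to be a Gram matrix.
\end{enumerate}
\end{corollary}

\begin{proof}
In (i), the points $\pm g_i$ satisfy the second statement of Theorem~\ref{thm:points}. By symmetry the affine maps there can be taken linear. The set of idle inputs is a linear image of the polar of $\co\{\pm g_i\}$, and (i) follows. For (ii), Proposition~\ref{prop:symmetric} gives $\alpha_N=(1-R_1)/(1+R_1)$, and the construction of Proposition~\ref{prop:cap} produces a Gram matrix.
\end{proof}

With the least possible number of symmetric spares, no limit is needed. The proof uses the reverse triangle inequality in $SL_2(\R)$, which we verify directly.

\begin{theorem}\label{thm:two}
For every $n\ge1$, $R_1(n,2)=\tan^2\dfrac{\pi}{2(n+2)}$.
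\end{theorem}

\begin{proof}
By Proposition~\ref{prop:symmetric}, we must show that the least $\alpha$ in \eqref{eq:off} is $\cos(\pi/N)$. This value is attained by $g_j=p_j=(\cos\frac{j\pi}N,\sin\frac{j\pi}N)$.

Conversely, assume \eqref{eq:off} with $\alpha=\cos\theta$ and $\theta\in(0,\pi/2)$. No two $g_j$ are parallel. After changing the signs of some pairs $(g_j,p_j)$ and relabeling, we have $\det(g_i,g_j)>0$ for $i<j$. Let $G_j$ be the matrix whose columns are $g_j$ and the rotation of $p_j$ by $+\pi/2$. Then $\det G_j=1$, and for $i<j$,
\[
G_i^{-1}G_j=\begin{bmatrix}\ip{p_i}{g_j}&*\\ \det(g_i,g_j)&\ip{p_j}{g_i}\end{bmatrix}=\cos\theta_{ij}\,\Id+\sin\theta_{ij}\,S_{ij},\qquad\theta_{ij}\in[\theta,\pi-\theta].
\]
Here $S_{ij}$ has the form $S=\big[\begin{smallmatrix}a&-b\\c&-a\end{smallmatrix}\big]$ with $bc=1+a^2$ and $c>0$, so that $S^2=-\Id$. Any two matrices of this form satisfy
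\begin{equation}\label{eq:tau}
-\tfrac12\tr(SS')=\tfrac12(bc'+b'c)-aa'\ge\sqrt{(1+a^2)(1+a'^2)}-aa'\ge1.
\end{equation}
Let $i<j<l$ and $\tau:=-\frac12\tr(S_{ij}S_{jl})$. Taking traces in $G_i^{-1}G_l=(G_i^{-1}G_j)(G_j^{-1}G_l)$ gives
\[
\cos\theta_{il}=\cos\theta_{ij}\cos\theta_{jl}-\tau\sin\theta_{ij}\sin\theta_{jl}\le\cos(\theta_{ij}+\theta_{jl}).
\]
Now multiply the same identity by $S_{ij}+S_{jl}$ and apply $-\frac12\tr$. The left side is positive by \eqref{eq:tau}, and the right side equals $(1+\tau)\sin(\theta_{ij}+\theta_{jl})$. Hence $\theta_{ij}+\theta_{jl}<\pi$, and so $\theta_{il}\ge\theta_{ij}+\theta_{jl}$. By induction $\pi-\theta\ge\theta_{1N}\ge(N-1)\theta$, that is, $\theta\le\pi/N$.
\end{proof}

\section{Partially Reversible Actuators}\label{sec:beta}

The two cases of Theorem~\ref{thm:main} have different exponents. We now show that any positive amount of reverse thrust restores the better exponent, at a cost proportional to $\beta$.

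\begin{theorem}\label{thm:beta}
Let $0<\beta<1$ and $m:=s-1\ge1$. Then
\[
\Big(\frac{2\kappa_m}{\omega_m}\Big)^{\frac2m}\beta\ \le\ \liminf_{n\to\infty}\frac{R_\beta(n,s)}{R_1(n,s)}\ \le\ \limsup_{n\to\infty}\frac{R_\beta(n,s)}{R_1(n,s)}\ \le\ \min\Big\{4^{\frac1m},\frac2{1+\beta}\Big\}\,\beta .
\]
Both factors multiplying $\beta$ tend to $1$ as $s\to\infty$.
\end{theorem}

\begin{proof}
The cap of Proposition~\ref{prop:cap} projects onto a ball of radius $\sin\theta$, and $\sin^2\theta=\frac{1+\beta}2$. Thus $\sigma\ge\kappa_m(\frac{1+\beta}2)^{m/2}$, which with Theorem~\ref{thm:main} gives the lower bound. The last statement follows from $\omega_m/\kappa_m\sim\sqrt{2\pi m}$.

For the upper bound, take layouts with $r:=r_1(\bar B_n)\sim R_\beta(n,s)$ along a subsequence realizing the upper limit. Since $R_\beta\le R_1$, we have $r\to0$ and $\rho\sim(1+\beta)r$. Let $K_n:=\co\{0,g_1,\dots,g_N\}$. After a linear map, $K_n$ lies between two concentric balls of radii $1$ and $m+1$. Since $0\in K_n$, we may assume that $K_n$ converges to a convex body $K$.

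Write the vectors of Proposition~\ref{prop:criterion}(b) as $z_i^+=\ip{q_j}{g_i}$ and $z_i^-=-\ip{p_j}{g_i}$. The point $g_j$ maximizes both $\ip{q_j}\cdot$ and $\ip{p_j}\cdot$ on $K_n$, and
\[
h_{K_n}(q_j)=1+\rho,\quad h_{K_n}(-q_j)\le\beta,\qquad h_{K_n}(p_j)=\beta+\rho,\quad h_{K_n}(-p_j)\le1.
\]
In particular the $p_j$ and $q_j$ are uniformly bounded. Let $\varphi(p):=\max\{h_K(p)/\beta,\,h_K(-p)\}$. Then $\varphi(p_j)\le1+o(1)$ uniformly in $j$, and $\ip{p_j}{g_j-g_i}\ge\rho$ for $i\ne j$. Proposition~\ref{prop:limit} applies with $\varepsilon_n\sim\rho/2$ and yields
\begin{equation}\label{eq:beta}
\limsup\Big(\frac{(1+\beta)r}2\Big)^{m/2}N\le\delta_m\int_\Omega\sqrt{f_K}\,\varphi^{-m/2}.
\end{equation}

Take $\eta\in\Omega$ at which $D^2h_K$ exists and $f_K(\eta)>0$. Along some subsequence and some choice of indices, $p_j/\|p_j\|\to\eta$, $g_j\to x$ and $q_j\to q$. Then $h_K(q)=1$, $h_K(-q)\le\beta$, and $x$ maximizes both $\ip\eta\cdot$ and $\ip q\cdot$ on $K$. Thus $x\in\partial h_K(\eta+tq)$ for all $t\ge0$, and (F2) gives $D^2h_K(\eta)q=0$. Since $f_K(\eta)>0$, the vector $q$ is a multiple of $\eta$. The multiple is positive because $K$ has nonempty interior. We may therefore replace $\Omega$ in \eqref{eq:beta} by
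\[
\Omega':=\{\eta\in\Sph^m:h_K(-\eta)\le\beta h_K(\eta)\}.
\]

On $\Omega'$ we have $\varphi\ge h_K/\beta\ge W_K/(\beta(1+\beta))$. By Proposition~\ref{prop:iso}, the integral is at most $\big(\beta(1+\beta)/2\big)^{m/2}\omega_m$. Comparing with Theorem~\ref{thm:main} gives the bound $4^{1/m}\beta$.

For the other bound, let $L:=\co(K\cup-K)$. Since $\beta<1$, we have $W_L/2=h_L=h_K$ near $\Omega'$, and $\Omega'$ is disjoint from $-\Omega'$. Proposition~\ref{prop:iso} applied to the symmetric body $L$ bounds the integral by $\beta^{m/2}\omega_m/2$. This gives $2\beta/(1+\beta)$.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Layouts with Minimal Redundancy}

For symmetric actuators and $N=n+2$, let the rows of $\bar B$ be the $n$ successive shifts of
\[
\big[\,1\quad-2\cos\tfrac\pi N\quad1\quad0\ \cdots\ 0\,\big].
\]
The kernel is spanned by $(\cos\frac{j\pi}N)_j$ and $(\sin\frac{j\pi}N)_j$, so this layout attains the optimum of Theorem~\ref{thm:two}.

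For one-way actuators and $N=n+3$, take the $n$ shifts of $[\,1\ \ {-c}\ \ c\ \ {-1}\ \ 0\cdots0\,]$ with $c=1+2\cos\frac{2\pi}N$. The kernel consists of the affine functions on a regular $N$-gon. Its vertices are $\sin^2(\pi/N)$-exposed, so $r_1(\bar B)\ge\sin^2(\pi/N)$. By Theorem~\ref{thm:main} this layout is asymptotically optimal.

\subsection{A Rigid Body with Sixteen Thrusters}

Linearized about rest, the position and attitude of a free rigid body follow \eqref{eq:system} with $n=6$ and $k=2$. Up to an invertible inertia matrix, which does not affect the kernel, each column of $\bar B$ consists of the force and torque of one thruster.

Let $t_1,\dots,t_4$ be the points of $\{\pm1\}^3$ whose coordinates have product $1$. For each pair $(a,b)\in\{1,\dots,4\}^2$, install a one-way thruster with force $t_a+t_b$ and torque $t_a-t_b$. This is physically possible because the force is nonzero and orthogonal to the torque. The lines of action are the twelve edges and four diagonals of the cube $[-1,1]^3$. The vectors $(t_a,t_b)$ span the classical sixteen equiangular lines of $\R^6$ \cite{vLS}.

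The kernel consists of the $4\times4$ arrays with equal row sums and equal column sums. It has dimension $10$. For thruster $(1,1)$ it contains
\[
z^+=\begin{bmatrix}3&0&0&0\\0&1&1&1\\0&1&1&1\\0&1&1&1\end{bmatrix}\qquad\text{and}\qquad z^-=\mathbf 1-z^+,
\]
and permuting rows and columns handles the other thrusters. Proposition~\ref{prop:criterion} with $\rho=2$ gives $r_1(\bar B)\ge2/3$.

No layout with sixteen actuators does better, whatever $\beta$. Indeed, the matrix $A_{ji}=\ip{p_j}{g_i}$ of \eqref{eq:off} has rank at most $10$, so the trace argument of \cite{Welch,Alon} gives
\[
16^2=(\tr A)^2\le10\sum_{i,j}A_{ji}^2\le160\,(1+15\alpha^2).
\]
Hence $\alpha\ge1/5$ and $R_0(6,10)=R_1(6,10)=2/3$. With this layout, the loss of any one thruster lengthens reach times from rest by a factor of at most $\sqrt{3/2}\approx1.22$.

\section{Conclusion and Future Work}

We determined how much quantitative resilience to a single loss a fixed number of spares can give a large generalized integrator. For symmetric and for one-way actuators, the leading term is an explicit function of a sphere packing density, and the two cases differ by one packing dimension.

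Two questions remain open. For $0<\beta<1$ we did not determine the leading constant, and we do not know whether the caps of Proposition~\ref{prop:cap} are optimal. Also, our compactness argument gives no rate of convergence in Theorem~\ref{thm:main}. An effective version would help certify layouts of moderate size.

\appendix

\section{Packing on the Graph of a Subdifferential}\label{apx}

We use Minty's parametrization of a monotone graph by $y+\xi$ \cite{Minty}, whose analogue for convex bodies underlies the nets of \cite{BI}. To obtain the sharp constant, we optimize the Euclidean structure in this parametrization near each point.

\begin{lemma}\label{lem:packing}
Let finite convex functions $h_\nu$ on $\R^m$ converge locally uniformly to $h$. Let $\varphi:\R^m\to(0,\infty)$ be continuous and let $\varepsilon_\nu\to0^+$. Let $\Gamma_\nu$ be a finite set of pairs $(y,\xi)$ with $y\in[-1,1]^m$ and $\xi\in\partial h_\nu(y)$, such that distinct pairs satisfy
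\[
\ip{y-y'}{\xi-\xi'}\ge2\varepsilon_\nu\big(\varphi(y)+\varphi(y')\big).
\]
Let $F$ be the set of cluster points of the components $y$ as $\nu\to\infty$. Then
\[
\limsup_{\nu\to\infty}\ \varepsilon_\nu^{m/2}\,\#\Gamma_\nu\le\delta_m\int_F\sqrt{\det D^2h}\ \varphi^{-m/2}\,dy.
\]
\end{lemma}

\begin{proof}
Let $J$ be the proximal map of $h$, characterized by $y=J(y+\xi)\iff\xi\in\partial h(y)$. It is defined on all of $\R^m$, is $1$-Lipschitz, and is the gradient of a convex function \cite{Moreau}. At almost every $\zeta$ it therefore has a symmetric derivative $\Lambda(\zeta)$ with eigenvalues in $[0,1]$.

The sets $\Gamma_\nu$ are uniformly bounded, and each of their cluster points satisfies $y\in F$ and $\xi\in\partial h(y)$. Hence
\begin{equation}\label{eq:uniform}
\sup_{(y,\xi)\in\Gamma_\nu}\|y-J(y+\xi)\|\to0.
\end{equation}
Let $\mu_\nu$ be the measure with mass $\varepsilon_\nu^{m/2}$ at $y+\xi$ for each $(y,\xi)\in\Gamma_\nu$.

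\emph{Step 1: a family of packing bounds.} For a symmetric positive definite matrix $Q$, put
\[
\Psi_Q(\zeta):=\tfrac12\big(QJ(\zeta)+Q^{-1}(\zeta-J(\zeta))\big).
\]
Fix a closed ball $E$ and a number $0<c<\min_E\varphi\circ J$. To each pair of $\Gamma_\nu$ with $y+\xi\in E$, associate the point $\frac12(Qy+Q^{-1}\xi)$. By \eqref{eq:uniform}, these points lie within $o(1)$ of the compact set $\Psi_Q(E)$, and $\varphi(y)\ge c$ for large $\nu$. Their mutual distances are then at least $2\sqrt{c\,\varepsilon_\nu}$, because
\[
\tfrac14\big\|Q(y-y')+Q^{-1}(\xi-\xi')\big\|^2\ge\ip{y-y'}{\xi-\xi'}\ge4c\,\varepsilon_\nu .
\]
Apply (F1) to finite unions of cubes that contain $\Psi_Q(E)$ in their interior and have volume close to $|\Psi_Q(E)|$. Letting $c$ increase to the minimum, we obtain
\begin{equation}\label{eq:ball}
\limsup_{\nu\to\infty}\mu_\nu(E)\le\delta_m\,|\Psi_Q(E)|\,\big(\min_E\varphi\circ J\big)^{-m/2}.
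\end{equation}

\emph{Step 2: the limit density.} For $Q=\Id$ we have $\Psi_Q(\zeta)=\zeta/2$. By \eqref{eq:ball} the total masses of the $\mu_\nu$ are bounded, and their supports lie in a fixed compact set. Pass to a subsequence that realizes the upper limit in the statement and converges weakly to a measure $\mu$. That upper limit equals $\mu(\R^m)$, and $\mu$ is supported in $J^{-1}(F)$.

The right side of \eqref{eq:ball} bounds the $\mu$-measure of the interior of $E$. Taking $Q=\Id$ shows that $\mu$ is absolutely continuous. Let $\psi$ be its density, and let $\zeta$ be a Lebesgue point of $\psi$ at which $J$ is differentiable. Shrinking $E$ to its center $\zeta$ gives, for every $Q$,
\[
\psi(\zeta)\le\delta_m\,\Big|\det\tfrac12\big(Q\Lambda+Q^{-1}(\Id-\Lambda)\big)\Big|\ \varphi(J(\zeta))^{-m/2}.
\]
Choose $Q$ diagonal in an orthonormal eigenbasis of $\Lambda=\Lambda(\zeta)$. For $\lambda\in[0,1]$ we have $\inf_{q>0}\frac12\big(q\lambda+\frac{1-\lambda}q\big)=\sqrt{\lambda(1-\lambda)}$. Therefore
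\begin{equation}\label{eq:density}
\psi(\zeta)\le\delta_m\sqrt{\det\Lambda\,\det(\Id-\Lambda)}\ \varphi(J(\zeta))^{-m/2}.
\end{equation}

\emph{Step 3: change of variables.} Let $\mathcal A$ be the set of $\zeta\in J^{-1}(F)$ at which $\Lambda(\zeta)$ exists and is invertible. By \eqref{eq:density}, $\psi=0$ almost everywhere outside $\mathcal A$.

The map $J$ is injective on $\mathcal A$. Indeed, its fibers $y+\partial h(y)$ are convex, so a fiber containing $\zeta$ and another point would make $\Lambda(\zeta)$ singular. By the area formula, the preimage in $\mathcal A$ of a null set is null. So for almost every $\zeta\in\mathcal A$, the Hessian $H:=D^2h(J(\zeta))$ exists.

Applying (F2) to the inclusion $\zeta'-J(\zeta')\in\partial h(J(\zeta'))$ as $\zeta'\to\zeta$ gives $\Id-\Lambda=H\Lambda$. The square root in \eqref{eq:density} thus equals $\sqrt{\det H}\,\det\Lambda$. Using the area formula again,
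\[
\mu(\R^m)\le\delta_m\int_{\mathcal A}\sqrt{\det H}\ \varphi(J(\zeta))^{-m/2}\det\Lambda\,d\zeta
=\delta_m\int_{J(\mathcal A)}\sqrt{\det D^2h}\ \varphi^{-m/2}\,dy.
\]
Since $J(\mathcal A)\subseteq F$, the lemma follows.
\end{proof}

\end{document}
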